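\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\hG}{\widehat G}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Pack}{Pack}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\Ima}{Im}

\begin{document}
\title{Worst-case self-regularization of NPMLE for Gaussian mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how complex the nonparametric maximum likelihood estimator (NPMLE) for Gaussian mixtures with means in a fixed hypercube can be when the $n$ observations are arbitrary points. In one dimension, where the classical bound is $n$ atoms, we show that no data set produces more than $(\frac12+o(1))\log n$ atoms, and we determine the maximum up to an additive $O(\log\log n)$. Conversely, every prior with slightly fewer atoms is the NPMLE of some data set. In dimension $d\ge2$ the NPMLE can have $n$ atoms. However, away from the boundary at most $O(\eps^{1-d}\log n)$ of them can be $\eps$-separated, and this order is optimal.

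Our proof reads the optimality conditions as a quadrature rule whose weights are tied to multiples of $1/n$. The key step in one dimension is that the nodes of a Gauss rule for any family of Gaussian translates are at least as far apart as the Hermite zeros. In higher dimensions, the same restriction on the weights gives a doubling inequality for the KKT function.
\end{abstract}

\tableofcontents

\section{Introduction}

The nonparametric maximum likelihood estimator (NPMLE) \cite{KW56} fits a mixture without specifying the number of components. Let $\varphi$ be the standard normal density on $\R^d$ and $K=[-M,M]^d$ with $M>0$. For a prior $G\in\cP(K)$ let $p_G=G*\varphi$. An NPMLE for the data $X=(X_1,\dots,X_n)$ is
\begin{equation}\label{eq:npmle}
\hG\in\operatorname*{arg\,max}_{G\in\cP(K)}\sum_{i=1}^n\log p_G(X_i).
\end{equation}
Although nothing in \eqref{eq:npmle} penalizes complexity, $\hG$ typically has few atoms. Polyanskiy and Wu \cite{PW20} called this \emph{self-regularization}. Han, Shen and Wu \cite{HSW26} recently proved that
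\begin{equation}\label{eq:hsw}
|\supp(\hG)|=O_{\mathbb P}\Big(\Big(\frac{\log n}{\log\log n}\Big)^d\Big)
\end{equation}
when the observations are iid from $p_{G_\star}$ for some $G_\star\in\cP(K)$.

Self-regularization has so far been understood as a property of typical samples. The bound of \cite{PW20} needs the data to have a small range, and the proof of \eqref{eq:hsw} uses both anti-concentration and the accuracy of $p_{\hG}$ as a density estimate. For arbitrary data, the best bound in terms of $n$ that we know of is Lindsay's bound of $n$ atoms \cite{Lin83}, even for $d=1$. Without the constraint $K$ this bound is attained by widely spaced observations, each of which receives its own atom. On the hypercube that example is unavailable, which raises the following question.
\begin{center}
\emph{How much of \eqref{eq:hsw} survives if the data are chosen by an adversary?}
\end{center}
The answer depends on the dimension.
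\begin{enumerate}
\item \emph{In one dimension, the adversary gains only a factor of order $\log\log n$.} The largest possible number of atoms is $(\frac12+o(1))\log n$. Up to $O(\sqrt{\log n})$ atoms, the possible outputs of \eqref{eq:npmle} are exactly the priors with at most $\frac12\log n$ atoms.
\item \emph{In higher dimensions, the number of atoms can be $n$, but their spread is limited.} For every data set, the support of $\hG$ in the interior of $K$ obeys the packing bound of a hypersurface of degree $O(\log n)$, and this cannot be improved.
\end{enumerate}

\subsection{Model and main theorems}

Throughout, $X_1,\dots,X_n$ are arbitrary points of $\R^d$, with repetitions allowed. There is no sampling model and no bound on $\norm{X_i}$.

Let $H_k$ be the degree-$k$ Hermite polynomial orthogonal under $N(0,1)$, and let $h_k$ be its largest zero. The sequence $h_k$ is increasing, and
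\begin{equation}\label{eq:hk}
h_k\le2\sqrt{k-1},\qquad h_k=2\sqrt k-\mathfrak a\,k^{-1/6}+O(k^{-1/2}),
\end{equation}
where $-\mathfrak a=-2.338\ldots$ is the largest zero of the Airy function; see \cite[Chapter~VI]{Sze75} and \cite[\S18.16(v)]{DLMF}. Define
\[
k_n(M):=\max\big\{k:\ h_k\le M+\sqrt{2\log n}\big\}.
\]
For $d=1$ the NPMLE is unique (Lemma~\ref{lem:unique}), and we write $N_n(M):=\max_{X\in\R^n}|\supp(\hG)|$.

\begin{theorem}[Worst-case self-regularization]\label{thm:main}
Let $d=1$. For all $n\ge1$ and $M>0$,
\begin{equation}\label{eq:upper}
N_n(M)\le k_n(M)+1.
\end{equation}
For every $B>0$ there are constants $C,n_0$ such that, for $n\ge n_0$ and $0<M\le B\sqrt{\log n}$,
\begin{equation}\label{eq:lower}
N_n(M)\ge k_n(M)-C\log\log n.
\end{equation}
Consequently, for fixed $M$,
\begin{equation}\label{eq:expansion}
N_n(M)=\tfrac12\log n+M\big(\tfrac12\log n\big)^{1/2}+\mathfrak a\big(\tfrac12\log n\big)^{1/3}+O(\log\log n).
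\end{equation}
\end{theorem}

The bound \eqref{eq:upper} has no hidden constants. On the interval $K=[-2,2]$ used in the simulations of \cite{HSW26}, no data set of size $600$ yields more than $13$ atoms, and none of size $10^6$ yields more than $19$.

The next result shows that the number of atoms is essentially the only restriction on $\hG$. It needs no condition on the weights or the separation of the atoms.

\begin{theorem}[Possible outputs]\label{thm:range}
Let $d=1$ and fix $M$. There is $C=C(M)$ such that, for all large $n$, every $G\in\cP(K)$ with at most $\frac12\log n-C\sqrt{\log n}$ atoms is the NPMLE of some $X\in\R^n$.
\end{theorem}

The same method gives the exact form of the bound $|\supp(\hG)|=O((X_{\max}-X_{\min})^2)$ of \cite{PW20}. Since $M$ is arbitrary, the statement covers the unconstrained NPMLE as well.

\begin{theorem}[Range of the data]\label{thm:width}
Let $d=1$, $M>0$ and $k\ge1$. The infimum of $X_{\max}-X_{\min}$ over all data sets, of any size, whose NPMLE has $k$ atoms equals $2h_k$.
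\end{theorem}

For $S\subset\R^d$, let $\Pack(S,\eps)$ be the largest number of points of $S$ with mutual distances at least $\eps$.

\begin{theorem}[Higher dimensions]\label{thm:multi}
Fix $d\ge2$, $M>0$ and $\kappa\in(0,1)$. There are $C,c,n_0>0$ such that the following hold for $n\ge n_0$.
\begin{enumerate}
\item[(a)] Some data set has a unique NPMLE with $n$ atoms, all in $\kappa K$.
\item[(b)] For every data set, every NPMLE and every $0<\eps\le1$,
\[
\Pack(\supp(\hG)\cap\kappa K,\eps)\le C\min\{\eps^{-d},\ \eps^{1-d}\log n\}.
\]
\item[(c)] There is a data set such that, for every NPMLE and every $n^{-1/(70d)}\le\eps\le1$,
\[
\Pack(\supp(\hG)\cap\kappa K,\eps)\ge c\min\{\eps^{-d},\ \eps^{1-d}\log n\}.
\]
\end{enumerate}
\end{theorem}

\subsection{Prior and related work}

The closest deterministic result is the squared-range bound of \cite{PW20}, obtained from Jensen's formula. The same order governs the number of modes of a Gaussian mixture with bounded means \cite{KK20}. Such a bound becomes vacuous as soon as one observation is far from the others, whereas \eqref{eq:upper} does not involve the data. Jiang \cite{Jia26} obtains polylogarithmic sparsity for a modified estimator whose likelihood weights are random.

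For $d\ge2$, Polyanskiy and Sellke \cite[Section~4]{PS25} used spherically arranged data to show that the number of atoms can be unbounded for bounded data, and \cite{SGS25} gave a planar example of non-uniqueness. Theorem~\ref{thm:multi}(a) is a simple quantitative version of the first construction, included for contrast. We know of no earlier form of parts (b) and (c).

Several ingredients come from approximation theory. The idea of ruling out an equal-weight quadrature by comparing it with the outermost weight of a Gauss rule is due to Bernstein \cite{Ber37}. Gauss rules for Chebyshev systems, and the inequalities of Chebyshev--Markov--Stieltjes type behind Lemma~\ref{lem:extreme}, are classical \cite{KS66}. What we add is the spacing comparison in Lemma~\ref{lem:gauss}, which is uniform over the unknown atoms. Topological constructions of equal-weight rules appear in \cite{BRV13,Kan15}. Section~\ref{sec:fixed} adapts Kane's total variation criterion \cite[Proposition~20]{Kan15} from finitely many equations to the KKT inequalities. Lemma~\ref{lem:tail} is a moment comparison in the spirit of \cite{WY20,ZV26} and \cite[Section~5.1]{HSW26}. Finally, bounding a zero set through a doubling inequality follows Donnelly and Fefferman \cite{DF88}.

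\paragraph{Notations}
We write $p_\theta=\varphi(\cdot-\theta)$, $\gamma_K=M\sqrt d$, $B_t=\{z\in\C^d:\norm z\le t\}$, and $Z\sim N(0,I_d)$. The product $z\cdot w$ is complex bilinear. As in \cite{HSW26}, $r_G=p_G/\varphi$, and
\begin{equation}\label{eq:r}
e^{-\gamma_K\norm x-\gamma_K^2/2}\le r_G(x)=\int e^{\theta\cdot x-\norm\theta^2/2}\dd G(\theta)\le e^{\gamma_K\norm x}.
\end{equation}
Zeros of functions of one real variable are counted with multiplicity.

\paragraph{Organization of the paper}
Section~\ref{sec:kkt} relates optimality to quadrature, Section~\ref{sec:outline} outlines the argument, and Section~\ref{sec:discussion} lists consequences and open questions. Sections~\ref{sec:upper} and~\ref{sec:realize} treat one dimension, and Sections~\ref{sec:doubling} and~\ref{sec:spheres} treat higher dimensions. The theorems are deduced in Section~\ref{sec:proofs}.

\section{KKT function and quadrature}\label{sec:kkt}

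For $G\in\cP(K)$ define
\[
\nu_G:=\frac1n\sum_{i=1}^n\frac{\delta_{X_i}}{p_G(X_i)},\qquad D_G(\theta):=\int p_\theta\dd\nu_G .
\]
The KKT function of \cite{HSW26} is $\sqrt n(D_G-1)$. We always have $\int D_G\dd G=1$, and by \cite{Lin83} or \cite[Lemma~2.1]{HSW26},
\begin{equation}\label{eq:kkt}
G\text{ is an NPMLE}\iff D_G\le1\text{ on }K,\qquad\text{in which case }D_G=1\text{ on }\supp(G).
\end{equation}
By strict concavity of the logarithm, all NPMLEs have the same values $p_{\hG}(X_i)$, and hence the same $D_{\hG}$.

In the rest of this section $d=1$. For a finite multiset $\Theta\subset\R$, let $V_\Theta$ be the span of the functions $x^jp_t(x)$, where $t\in\Theta$ and $j\ge0$ is less than the multiplicity of $t$. For a finitely supported measure $\nu$, the function $1-\nu*\varphi$ vanishes on $\Theta$ if and only if
\[
\int U\dd\nu=\int U(x)\dd x\qquad\text{for all }U\in V_\Theta .
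\]
We then call $\nu$ \emph{exact} on $V_\Theta$. Thus each atom of $\hG$ imposes exactness conditions on $\nu_{\hG}$.

\begin{lemma}\label{lem:zeros}
\begin{enumerate}
\item[(i)] A nonzero $U\in V_\Theta$ has at most $|\Theta|-1$ real zeros. If $U=\sum_lc_lp_{t_l}$ with $t_1<t_2<\cdots$, it has at most as many zeros as $(c_l)$ has sign changes.
\item[(ii)] Let $\sigma\ne0$ be a compactly supported finite signed measure, or such a measure plus Lebesgue measure. If $\sigma$ is nonnegative outside a set of $k$ points, then $\sigma*\varphi$ has at most $2k$ real zeros.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the rule of signs for exponential sums \cite[Part~V, Problems~75 and~77]{PSz76}, applied to $U/\varphi$. For (ii), let $t_1,\dots,t_k$ be the exceptional points. If $\sigma$ is supported on them, use (i). Otherwise, applying $\prod_j(\frac{\mathrm d}{\mathrm dx}-t_j)^2$ to $(\sigma*\varphi)/\varphi$ gives
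\[
\int\prod_j(\theta-t_j)^2e^{\theta x-\theta^2/2}\dd\sigma(\theta)>0.
\]
By Rolle's theorem, each of the $2k$ first-order factors removes at most one zero.
\end{proof}

The following facts are standard; we include the proof to cover atoms at $\pm M$.

\begin{lemma}\label{lem:unique}
If $D_{\hG}=1$ at $k$ distinct points of $K$, then $1-D_{\hG}$ has at least $2k$ real zeros. The NPMLE is unique, finitely supported, and weakly continuous in $X$.
\end{lemma}

\begin{proof}
By \eqref{eq:kkt}, zeros in the interior of $K$ are at least double. If an endpoint is a simple zero, then $1-D_{\hG}$ is negative just outside $K$. It tends to $1$ at infinity, so it has a further zero on that side. This proves the first claim.

If the data take $n'$ distinct values, Lemma~\ref{lem:zeros}(ii) now shows that $S=\{\theta\in K:D_{\hG}(\theta)=1\}$ has at most $n'$ points. The difference of two fitted densities lies in $V_S$ and has $n'$ zeros, so it vanishes. Continuity follows from uniqueness and the compactness of $\cP(K)$.
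\end{proof}

\subsection{Heuristics from equal-weight quadrature}

Suppose that $M$ is very small and that $\hG$ has $k$ atoms. Then $p_{\hG}\approx\varphi$, and exactness says roughly that the empirical measure has the same first $2k-1$ moments as $N(0,1)$. A measure with these moments must charge $[h_k,\infty)$, and it can put mass at most about $e^{-h_k^2/2}$ there. An empirical measure cannot assign a positive mass below $1/n$. This suggests $h_k\le\sqrt{2\log n}$, so that $k$ is at most about $\frac12\log n$. Only the equal weights of the observations enter this argument.

\section{Proof outline}\label{sec:outline}

\begin{enumerate}
\item[(i)] \emph{Upper bound for $d=1$.} We compare $\nu_{\hG}$ with a $k$-node rule that is exact on the same space $V_\Theta$, where $|\Theta|=2k$. Bernstein's argument confines its nodes to within $\sqrt{2\log n}$ of $K$. On the other hand, dilating $\Theta$ can only widen the gaps between nodes, so the nodes span at least $2h_k$.
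\item[(ii)] \emph{Lower bound for $d=1$.} If $G$ has $k$ atoms, then every density ratio $p_{G'}/p_G$ takes each value at most $2k$ times, unless it is constant. Its average under a measure is therefore close to its average over $n$ quantiles. Brouwer's theorem then gives a data set on which no $G'$ beats $G$, provided that $np_G$ is large on an interval close to $[-h_k,h_k]$.
\item[(iii)] \emph{Upper bound for $d\ge2$.} The weights $1/n$ prevent the moments of order $\log n$ from matching, so $1-D_{\hG}$ cannot be too flat. The KKT inequality at the vertices of $K$ controls the very distant observations. This gives a doubling exponent $O(\log n)$, which bounds the zero set.
\item[(iv)] \emph{Lower bound for $d\ge2$.} We construct a compactly supported data distribution whose optimal prior lives on $c\log n$ concentric spheres. We then replace this distribution by $n$ equally weighted points.
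\end{enumerate}

\section{Discussion}\label{sec:discussion}

\paragraph{Consequences in one dimension.}
Since \eqref{eq:upper} holds for all data, it applies under dependence, heavy tails, misspecification and any amount of contamination. It also says when the convex relaxation \eqref{eq:npmle} of the $k$-component likelihood problem is exact for every input. This is so for $k>k_n(M)$, and by \eqref{eq:lower} it fails for $k<k_n(M)-C\log\log n$.

For a weighted likelihood with weights summing to one, the proof of \eqref{eq:upper} applies with $1/n$ replaced by the smaller of the weights on the two extreme observations. Some such lower bound is needed: the construction in the proof of Theorem~\ref{thm:width} produces $k$ atoms from $k$ suitably weighted points.

\paragraph{Further questions.}
\begin{itemize}
\item Our constant in Theorem~\ref{thm:multi}(b) depends on $\kappa$. Does the bound hold with $\kappa=1$, as it does for $d=1$?
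\item We prove \eqref{eq:lower} only for $M=O(\sqrt{\log n})$. How does $N_n(M)$ approach $n$ as $M$ grows? By \eqref{eq:upper}, $n$ atoms require $M\ge(2-o(1))\sqrt n$.
\end{itemize}

\section{Upper bound from Gauss rules}\label{sec:upper}

In this section and the next, $d=1$.

\begin{proposition}\label{prop:upper}
Suppose that $1-D_{\hG}$ vanishes on a multiset $\Theta$ of size $2k\ge2$. Then $X_{\max}-X_{\min}\ge2h_k$. If moreover $\supp(\hG)\subset[a,b]$, where $a=\min\Theta$ and $b=\max\Theta$, then
\[
2h_k\le b-a+2\sqrt{2\log n}.
\]
\end{proposition}

A \emph{Gauss rule} for a multiset $\Theta$ of size $2k$ is a measure $\sum_{i=1}^k\lambda_i\delta_{\xi_i}$, with real weights and $\xi_1<\dots<\xi_k$, that is exact on $V_\Theta$. Its error function
\[
E(\theta):=1-\sum_{i=1}^k\lambda_i\varphi(\xi_i-\theta)
\]
vanishes on $\Theta$ and tends to $1$ at $\pm\infty$. By Lemma~\ref{lem:zeros}(ii), all $\lambda_i$ are positive and $E$ has no other zeros. In particular $E>0$ outside $[\min\Theta,\max\Theta]$.

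By Lemma~\ref{lem:zeros}(i), for each $i$ there is a unique $U_i\in V_\Theta$ with
\begin{equation}\label{eq:Ui}
U_i(\xi_j)=0,\qquad U_i'(\xi_j)=\mathbf 1\{i=j\},\qquad j=1,\dots,k.
\end{equation}
These conditions account for all $2k-1$ possible zeros of $U_i$. Hence, away from the nodes, $U_i$ is negative to the left of $\xi_i$ and positive to the right.

\subsection{Spacing of the nodes}

\begin{lemma}\label{lem:gauss}
Let $\zeta_1<\dots<\zeta_k$ be the zeros of $H_k$. Every multiset $\Theta=\{t_1\le\dots\le t_{2k}\}$ has a Gauss rule such that
\[
\xi_j-\xi_i\ge\zeta_j-\zeta_i\quad(i<j),\qquad|\xi_i-\zeta_i|\le\max_l|t_l|.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the nodes move by averaging.} Consider a differentiable family of Gauss rules with distinct $t_l$, and write $U_i=\sum_lc_{il}p_{t_l}$. Differentiating $E(t_l)=0$ along the family gives
\[
\sum_j\big[\dot\lambda_j\varphi(\xi_j-t_l)+\lambda_j\dot\xi_j\varphi'(\xi_j-t_l)\big]=E'(t_l)\,\dot t_l .
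\]
Multiply by $c_{il}$, sum over $l$, and use \eqref{eq:Ui}. We get
\begin{equation}\label{eq:flow}
\dot\xi_i=\sum_l\pi_{il}\dot t_l,\qquad\pi_{il}:=c_{il}E'(t_l)/\lambda_i .
\end{equation}
Since $U_i$ has $2k-1$ zeros and is positive near $+\infty$, the coefficient $c_{il}$ has sign $(-1)^l$. The $2k$ zeros of $E$ are simple, so $E'(t_l)$ also has sign $(-1)^l$. Moreover $\sum_lc_{il}E'(t_l)=\sum_j\lambda_jU_i'(\xi_j)=\lambda_i$. Thus each row of $(\pi_{il})$ is a positive probability vector.

\emph{Step 2: the rows are stochastically increasing.} Fix $i<j$ and put $\rho_l=\pi_{jl}\lambda_j/(\pi_{il}\lambda_i)=c_{jl}/c_{il}>0$. For every real $y$, the nonzero function $U_j-yU_i$ vanishes at $\xi_i$ and $\xi_j$ and doubly at the other nodes. It therefore has at least $2k-2$ zeros, so its coefficients $(-1)^l|c_{il}|(\rho_l-y)$ have at least $2k-2$ sign changes. For $y\notin\{\rho_l\}$, this means that $(\rho_l-y)_l$ changes sign at most once. Hence $(\rho_l)$ is monotone.

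To find the direction, consider $U_j/U_i$, extended across the common double zeros. On $(-\infty,\xi_i]$ it is continuous and runs from $\rho_1$ to $0$. On $(\xi_j,\infty)$ it is continuous and runs from $+\infty$ to $\rho_{2k}$. If there were a $y$ with $\rho_{2k}<y<\rho_1$, then $U_j-yU_i$ would have two more zeros, for a total of $2k$, which is impossible. So $(\rho_l)$ is nondecreasing. Row $j$ thus dominates row $i$ in the likelihood ratio order, and
\begin{equation}\label{eq:mlr}
\sum_l\pi_{jl}u_l\ge\sum_l\pi_{il}u_l\qquad\text{for every increasing sequence }(u_l).
\end{equation}

\emph{Step 3: dilation.} Let the $t_l$ be distinct. For $s\in[0,1]$, exactness on $V_{s\Theta}$ is equivalent to the vanishing of the divided differences $E[st_1,\dots,st_l]$, $l=1,\dots,2k$. These equations are smooth in $(s,\lambda,\xi)$, also at $s=0$. Their Jacobian in $(\lambda,\xi)$ is nonsingular at every Gauss rule, since a left null vector would give a nonzero element of $V_{s\Theta}$ with $k$ double zeros. At $s=0$, Gauss--Hermite quadrature is a solution with nodes $\zeta_i$.

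Follow the branch of solutions starting there. For $s>0$ we have $\dot\xi_i=\sum_l\pi_{il}t_l$, so $|\dot\xi_i|\le\max_l|t_l|$, and every gap $\xi_j-\xi_i$ is nondecreasing by \eqref{eq:mlr}. The weights satisfy $0<\lambda_i\le1/\varphi(\xi_i-st_1)$. Every limit point of the branch is therefore again a Gauss rule, and the implicit function theorem continues the branch up to $s=1$. This proves the lemma for distinct $t_l$. For general $\Theta$, approximate by distinct points and pass to a convergent subsequence, using the same bounds.
\end{proof}

\subsection{The mass at the last node}

\begin{lemma}\label{lem:extreme}
Let $(\xi_i,\lambda_i)$ be a Gauss rule for $\Theta$ and let $b=\max\Theta$. Let $\nu$ be a finitely supported positive measure that is exact on $V_\Theta$, and let $x_+=\max\supp(\nu)$. Then $x_+\ge\xi_k$, and
\[
\nu(\{x_+\})\,p_\theta(x_+)\le\lambda_kp_\theta(\xi_k)\qquad\text{for all }\theta\le b.
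\]
\end{lemma}

\begin{proof}
Both rules are exact, so $\int U_k\dd\nu=0$. If $x_+<\xi_k$, the sign of $U_k$ forces $\nu$ to be supported on $\xi_1,\dots,\xi_{k-1}$. Then $1-\nu*\varphi$ has at most $2k-2$ zeros, a contradiction.

Let $\Theta'$ be $\Theta$ with one copy of its smallest element removed, so that $b\in\Theta'$. Choose a nonzero $U\in V_{\Theta'}$ with double zeros at $\xi_1,\dots,\xi_{k-1}$. It has no other zeros, so we may take $U\ge0$. We claim that $U/p_b$ is nondecreasing on $[\xi_k,\infty)$. For $k=1$ it is constant. For $k\ge2$, the function $p_b(U/p_b)'$ belongs to $V_{\Theta''}$, where $\Theta''$ is $\Theta'$ with one copy of $b$ removed. It therefore has at most $2k-3$ zeros. The nodes $\xi_1,\dots,\xi_{k-1}$ and the $k-2$ Rolle points between them account for all of these, which proves the claim.

Exactness gives $\nu(\{x_+\})U(x_+)\le\int U\dd\nu=\lambda_kU(\xi_k)$. Together with the claim, this proves the inequality for $\theta=b$. For $\theta<b$ it follows because $p_\theta/p_b$ is decreasing.
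\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

Take the Gauss rule of Lemma~\ref{lem:gauss}, so that $\xi_k-\xi_1\ge2h_k$. Apply Lemma~\ref{lem:extreme} to $\nu_{\hG}$ and to its reflection. This gives $X_{\min}\le\xi_1$ and $X_{\max}\ge\xi_k$, which proves the first claim.

For the second, integrate the inequality of Lemma~\ref{lem:extreme} against $\hG$:
\[
\frac1n\le\nu_{\hG}(\{X_{\max}\})\,p_{\hG}(X_{\max})\le\lambda_kp_{\hG}(\xi_k).
\]
Suppose $\xi_k>b$. Then $E(\xi_k)>0$ gives $\lambda_k\varphi(0)<1$, and also $p_{\hG}(\xi_k)\le\varphi(\xi_k-b)$. Hence $1/n\le e^{-(\xi_k-b)^2/2}$. In all cases, therefore, $\xi_k\le b+\sqrt{2\log n}$. By reflection $\xi_1\ge a-\sqrt{2\log n}$, and the claim follows. \qed

\section{Realizing a prescribed prior}\label{sec:realize}

Fix $\delta\in(0,\frac12]$. Let $\theta_1,\dots,\theta_k\in K$, with repetitions allowed, and put $S=\sum_j|\theta_j|$. Throughout this section we assume that
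\begin{equation}\label{eq:q}
M\le2(1-\delta)\sqrt k,\qquad q\ge k+C_\delta\Big(\frac S{\sqrt k}+\log q\Big),
\end{equation}
where $q\ge2$ is an integer and $C_\delta$ is a sufficiently large constant depending only on $\delta$. Set $A=\sqrt{h_q^2+1}$ and $I=[-A,A]$. By \eqref{eq:hk}, $A^2\le4q-3$.

\begin{proposition}\label{prop:realize}
Let $G$ be a prior supported on $\{\theta_1,\dots,\theta_k\}$. If $n\min_Ip_G>32q^3$, then $G$ is the NPMLE of some $X\in I^n$.
\end{proposition}

Let $\mathcal C$ be the cone of finite signed measures on $K$ that are nonnegative outside $\{\theta_1,\dots,\theta_k\}$. It contains $G'-yG$ for every prior $G'$ and every real $y$.

\subsection{Hermite approximation}

Let $\phi_j$ be the Hermite functions. Thus $\phi_j$ is $\varphi$ times a polynomial of degree $j$, and $(\phi_j)$ is orthonormal in $L_2(\R)$. We use the standard bounds $\norm{\phi_j}_\infty\le1$ and $\norm{\phi_j}_1\le C\sqrt{j+1}$.

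\begin{lemma}\label{lem:tail}
Let $\sigma\in\mathcal C$, expand $\sigma*\varphi=\sum_jb_j\phi_j$, and put $\beta=\max_{j\le2k}|b_j|$. There is $C=C(\delta)$ such that
\[
|b_{2k+r}|\le C\beta\,e^{CS/\sqrt k}(1+\delta)^{-r}\qquad\text{for all }r\ge0.
\]
\end{lemma}

\begin{proof}
By the Hermite generating function, $b_j=a_j/\sqrt{2^jj!}$ with $a_j=\int\theta^j\dd\tilde\sigma$, where $\tilde\sigma\in\mathcal C$ is a positive constant times $e^{-\theta^2/4}\sigma$. Put $m=2k$, $\rho=\sqrt{2m}$ and $\alpha=\beta\sqrt{2^mm!}$. Since $m!/(m-j)!\ge(m/e)^j$,
\[
|a_{m-j}|\le\alpha(2/\rho)^j,\qquad0\le j\le m.
\]
Write $\prod_j(1-\theta_jz)^2=\sum_{l=0}^m\omega_lz^l$ and $W=\sum_l|\omega_l|(2/\rho)^l$, so that $W\le e^{4S/\rho}$. Define
\[
y_r:=\sum_{l=0}^m\omega_la_{m+r-l}=\int\theta^r\prod_j(\theta-\theta_j)^2\dd\tilde\sigma .
\]
The measure $\prod_j(\theta-\theta_j)^2\tilde\sigma$ is nonnegative, so $|y_r|\le M^ry_0\le\alpha WM^r$. Next,
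\[
\prod_j(1-\theta_jz)^2\sum_{r\ge0}a_{m+r}z^r=\sum_{r\ge0}e_rz^r,\qquad e_r=y_r-\sum_{r<l\le m}\omega_la_{m+r-l},
\]
and the bounds above give $|e_r|\le\alpha W(M^r+(\rho/2)^r)\le2\alpha W((1-\delta)\rho)^r$.

On the circle $|z|=(1+\delta)/\rho$ we have $M|z|\le1-\delta^2$. There the right side has modulus at most $2\alpha W/\delta^2$, and the product on the left has modulus at least $e^{-2S|z|/\delta^2}$. Cauchy's estimate gives
\[
|a_{m+r}|\le C\alpha\,e^{CS/\rho}\rho^r(1+\delta)^{-r}.
\]
Divide by $\sqrt{2^{m+r}(m+r)!}\ge\rho^r\sqrt{2^mm!}$.
\end{proof}

\subsection{Bounding the supremum by the integral}

We need the following fact, which is proved in Appendix~\ref{app:sonin}.

\begin{lemma}\label{lem:P0}
There is a polynomial $P_0\ge0$ of degree at most $2q-2$ with $P_0\varphi\ge1$ on $I$ and $\int P_0\varphi\le Cq^{3/2}$, where $C$ is absolute.
\end{lemma}

\begin{lemma}\label{lem:sup}
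If $\sigma\in\mathcal C$ and $\sigma*\varphi\ge0$ on $I$, then $\norm{\sigma*\varphi}_\infty\le32q^2\sigma(K)$.
\end{lemma}

\begin{proof}
Write $\sigma*\varphi=P\varphi+R$ with $P\varphi=\sum_{j\le2q-2}b_j\phi_j$, and put $\beta'=\norm{P\varphi}_1$. Then $|b_j|\le\beta'$ for $j\le2q-2$, and in particular $\beta\le\beta'$. Let $\eta=c_0q^{-5/2}$, with a small absolute constant $c_0$. If $C_\delta$ in \eqref{eq:q} is large enough, Lemma~\ref{lem:tail} gives $\norm R_\infty+\norm R_1\le\eta\beta'$.

The polynomial $P_1=P+\eta\beta'P_0$ is thus nonnegative on $I$. By the Markov--Luk\'acs theorem \cite[Theorem~1.21.1]{Sze75},
\[
P_1=S_1^2+(A^2-x^2)S_2^2,\qquad\deg S_1\le q-1,\quad\deg S_2\le q-2.
\]
The $q$-point Gauss--Hermite rule shows that $\int x^2S_2^2\varphi\le h_q^2\int S_2^2\varphi$. Since $A^2=h_q^2+1$, we obtain $\int P_1\varphi\ge\int(S_1^2+S_2^2)\varphi$, and so
\[
\int|P_1|\varphi\le\int S_1^2\varphi+(A^2+h_q^2)\int S_2^2\varphi\le8q\int P_1\varphi .
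\]
Also $\int P_1\varphi\le\sigma(K)+Cq^{3/2}\eta\beta'$. Therefore $\beta'\le8q\,\sigma(K)+Cq^{5/2}\eta\beta'$, and for small $c_0$ this gives $\beta'\le16q\,\sigma(K)$. Finally, $\norm{\sigma*\varphi}_\infty\le(2q-1)\beta'+\eta\beta'\le2q\beta'$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:realize}}\label{sec:fixed}

Suppose that $\hG(X)\ne G$ for every $X\in I^n$. Put
\[
w_X=\frac{p_{\hG(X)}}{p_G},\qquad m_X=\min_Iw_X,\qquad\eta=\frac{32q^3}{n\min_Ip_G}<1.
\]
Lemma~\ref{lem:sup}, applied to $\hG(X)-m_XG$, gives
\[
\max_Iw_X-m_X\le\frac{\eta n}q(1-m_X).
\]
The analytic function $w_X$ is not constant, so $m_X<1$. By Lemma~\ref{lem:unique} and compactness, $1-m_X\ge c_1$ on $I^n$ for some $c_1>0$.

By Lemma~\ref{lem:zeros}(ii), applied to $\hG(X)-yG$, the function $w_X$ takes each value $y$ at most $2k$ times. Its total variation on $I$ is the integral of this count over $y$, and so it is at most $2n\eta(1-m_X)$.

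Let $Q_X$ be the probability measure on $I$ with density proportional to $e^{-tw_X}$. The functions $w_X$ are uniformly Lipschitz on $I$, so we can fix $t$ large enough that
\[
\int w_X\dd Q_X\le m_X+(1-\eta)c_1/2\qquad\text{for all }X\in I^n.
\]
Let $\Phi_i(X)$ be the $\frac{i-1/2}n$-quantile of $Q_X$. The empirical distribution function of these $n$ points is within $1/(2n)$ of the distribution function of $Q_X$. Integration by parts gives
\[
\frac1n\sum_{i=1}^nw_X(\Phi_i(X))\le m_X+(1-\eta)c_1/2+\eta(1-m_X)<1.
\]
The map $\Phi:I^n\to I^n$ is continuous, so by Brouwer's theorem it has a fixed point $X$. There $\frac1n\sum_iw_X(X_i)<1$, and hence $\prod_iw_X(X_i)<1$. So $G$ has a larger likelihood than $\hG(X)$, a contradiction. \qed

\section{Doubling inequality for the KKT function}\label{sec:doubling}

From now on $d$ is arbitrary, and constants may depend on $d,M,\kappa$. For an NPMLE $\hG$ put
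\[
\mu:=\frac1n\sum_{i=1}^n\frac{\delta_{X_i}}{r_{\hG}(X_i)},\qquad f(z):=e^{z\cdot z/2}-\int e^{z\cdot x}\dd\mu(x)=e^{z\cdot z/2}\big(1-D_{\hG}(z)\big).
\]
By \eqref{eq:kkt}, $f\ge0$ on $K$ and $f=0$ on $\supp(\hG)$. In particular $\mu(\R^d)\le1$. Let $\kappa'=(1+\kappa)/2$ and
\[
\cD:=\{z\in\C^d:\norm{\Rea z}_\infty<\kappa'M,\ \norm{\Ima z}_\infty<M\},\qquad\text{so that}\quad B_{M/2}\subset\cD\subset B_{2\gamma_K}.
\]

\begin{proposition}\label{prop:doubling}
There are $C,n_0$ such that $0<\sup_\cD|f|\le n^C\sup_{B_{M/2}}|f|$ for every data set of size $n\ge n_0$.
\end{proposition}

\begin{proof}
The function $f$ is not identically zero, since $e^{z\cdot z/2}$ is not of exponential type. Let $j=\lceil\log n\rceil\ge d$. By \eqref{eq:r}, an observation of norm $R$ has $\mu$-mass at least $e^{-j-\gamma_KR}$. Let $\mu'$ be a restriction of $\mu$ that retains this observation, and put $g(z)=e^{z\cdot z/2}-\int e^{z\cdot x}\dd\mu'$. With $\Delta=\sum_l\partial_{z_l}^2$,
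\[
-\Delta^jg(0)=\int\norm x^{2j}\dd\mu'-\E\norm Z^{2j}.
\]
Since $\E\norm Z^{2j}\le(3j)^j$, Cauchy's estimates on the polydisc of radius $t/\sqrt d$ give
\begin{equation}\label{eq:moment}
e^{-j-\gamma_KR}R^{2j}-(3j)^j\le(2dj/t)^{2j}\sup_{B_t}|g|\qquad\text{for all }t>0.
\end{equation}
Let $B>1$ be a constant to be chosen below.

\paragraph{Case I: some observation has norm in $(j,Bj]$.}
Taking $g=f$ and $t=M/2$ in \eqref{eq:moment} gives $\sup_{B_{M/2}}|f|\ge e^{-Cj}$ for large $n$. For $z\in\cD$, the inequality $f(\Rea z)\ge0$ gives $|f(z)|\le2e^{\gamma_K^2/2}$. The claim follows.

\paragraph{Case II: no observation has norm in $(j,Bj]$.}
Write $\mu=\mu_0+\mu_1$, with $\mu_0$ supported on $\{\norm x\le j\}$ and $\mu_1$ on $\{\norm x>Bj\}$. Let $g$ correspond to $\mu_0$, and put $m(t)=\sup_{B_t}|g|$. Let $R\le j$ be the largest norm in $\supp(\mu_0)$, with $R=0$ if $\mu_0=0$. Then $m(t)\le e^{t^2/2}+e^{Rt}$.

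We first find $t\ge2\gamma_K$ with $m(2t)\le e^{Cj}m(t)$, where $C$ does not depend on $B$. Put $b=(6e^{1+\gamma_K})^{1/2}$.
\begin{itemize}
\item If $R\ge b\sqrt j$, take $t=2\gamma_Kj/R$. The left side of \eqref{eq:moment} is at least $\frac12e^{-(1+\gamma_K)j}R^{2j}$, so $m(t)\ge e^{-Cj}$.
\item If $R<b\sqrt j$, take $t=4b\sqrt j$. At a real point of norm $t$ we have $g\ge e^{t^2/2}-e^{t^2/4}\ge1$.
\end{itemize}
In both cases $t^2+Rt\le Cj$, so $m(2t)\le e^{Cj}$, as required. Since $\log m(t)$ is convex in $\log t$, it follows that
\[
m(2\gamma_K)\le e^{C_0j}m(M/2),
\]
with $C_0$ independent of $B$.

At each vertex $v$ of $K$, the inequality $f(v)\ge0$ says that $\int e^{v\cdot x}\dd\mu_1\le g(v)\le m(2\gamma_K)$. For $z\in\cD$ and $\norm x>Bj$,
\[
|e^{z\cdot x}|\le e^{\kappa'M\norm x_1}\le e^{-(1-\kappa')MBj}\sum_ve^{v\cdot x}.
\]
Hence, on $\cD$,
\[
|f-g|\le2^de^{-(1-\kappa')MBj+C_0j}m(M/2)\le\tfrac12m(M/2)
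\]
once $B$ is large enough. Therefore $\sup_{B_{M/2}}|f|\ge\frac12m(M/2)$ and $\sup_\cD|f|\le2m(2\gamma_K)$, which proves the claim.
\end{proof}

The next lemma takes the place of the Jensen-type bound in \cite[Proposition~3.1]{HSW26}. It needs only maximum moduli, because it counts zeros at resolution $\eps$.

\begin{lemma}\label{lem:pack}
Let $f\not\equiv0$ be entire, with $\sup_\cD|f|\le e^T\sup_{B_{M/2}}|f|$ for some $T\ge1$. Then $\Pack(\{f=0\}\cap\kappa K,\eps)\le CT\eps^{1-d}$ for all $0<\eps\le1$.
\end{lemma}

\begin{proof}
The function $u=T^{-1}\log(|f|/\sup_\cD|f|)$ is plurisubharmonic and nonpositive on $\cD$, and $\sup_{B_{M/2}}u\ge-1$. Such functions are uniformly bounded in $L_1$ on each compact subset of $\cD$ \cite[Theorem~4.1.9]{Hor90}.

Let $\omega=dd^c\norm z^2$ and $v(z)=\sum_l\sqrt{(\Ima z_l)^2+\eps^2}$. The function $v$ is smooth, plurisubharmonic, and bounded on $\cD$ uniformly in $\eps$. Fix a smooth cutoff $\chi\ge0$ that is compactly supported in $\cD$ and equals $1$ on a complex neighborhood of $\kappa K$. Integration by parts gives
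\[
\int\chi\,dd^cu\wedge(dd^cv)^{d-1}=\int u\,dd^c\chi\wedge(dd^cv)^{d-1}\le C\int_{\supp\chi}|u|\,\omega\wedge(dd^cv)^{d-1}\le C'.
\]
The last step is the Chern--Levine--Nirenberg inequality \cite[Chapter~III, (3.11)]{Dem12}. For plurisubharmonic $u$ and bounded plurisubharmonic $v_1,\dots,v_d$, it bounds the mass of $|u|\,dd^cv_1\wedge\dots\wedge dd^cv_d$ on a compact set by $C\norm u_{L_1}\prod_l\norm{v_l}_\infty$, with norms taken on a compact neighborhood.

We may assume that $\eps$ is below a fixed constant. Around an $\eps$-separated set of zeros in $\kappa K$, take the open complex balls of radius $\eps/2$. They are disjoint, and on each of them $\chi=1$ and $dd^cv\ge c\eps^{-1}\omega$. Since $\log|f|$ has Lelong number at least $1$ at a zero, the measure $dd^c\log|f|\wedge\omega^{d-1}$ gives each ball mass at least $c\eps^{2d-2}$ \cite[Chapter~III, \S5]{Dem12}. Each ball therefore contributes at least $c\eps^{d-1}/T$ to the integral above.
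\end{proof}

\section{Data sets whose atoms fill many spheres}\label{sec:spheres}

Let $d\ge2$. For $k\ge1$, let $G_k$ be the average of the uniform distributions on the $k$ centered spheres of radii $\rho_j=\frac{\kappa M}4(1+j/k)$, $j=1,\dots,k$.

\begin{proposition}\label{prop:spheres}
There is $c>0$ such that the following holds for all large $n$, with $k=\lfloor c\log n\rfloor$. There is a data set of size $n$ such that, for every NPMLE $\hG$, each point of $\supp(G_k)$ is within $n^{-1/(70d)}$ of $\supp(\hG)$.
\end{proposition}

\subsection{Population version}

\begin{lemma}\label{lem:population}
There is a constant $B$ such that the following holds for all large $k$, with $A=\sqrt{Bk}$. There is a polynomial $v$ with $|v|\le\frac12$ on $\{\norm x\le A\}$ such that
\[
D(\theta):=\int_{\norm x\le A}(1+v(x))\,p_\theta(x)\dd x
\]
satisfies $D\le1$ on $K$ and $D=1$ on $\supp(G_k)$.
\end{lemma}

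\begin{proof}
In this proof, constants $C$ do not depend on $B$. For an entire function $h$ of one variable let $\norm h=\max_{|t|\le k}|h(t)|$. For a real polynomial $Q$ of degree at most $2k$ define the real radial polynomial
\[
\check Q(x):=\E\,Q\big((x+iZ)\cdot(x+iZ)\big).
\]
This operation inverts Gaussian smoothing, so $\int\check Q\,p_\theta=Q(\norm\theta^2)$. From $|Q(t)|\le\norm Q(1+|t|/k)^{2k}\le C^k\norm Qe^{|t|/32}$ we get
\begin{equation}\label{eq:Qcheck}
|\check Q(x)|\le C^k\norm Q\,e^{\norm x^2/32}.
\end{equation}
By rotation invariance, $\int_{\norm x>A}\check Q\,p_z=(TQ)(z\cdot z)$ for an entire function $TQ$. For $\norm z\le\sqrt k$ we have $|p_z(x)|\le C^k\varphi(x)e^{\norm x^2/32}$, and therefore
\[
\norm{TQ}\le C^ke^{-A^2/4}\norm Q .
\]

Let $\Omega(t)=\prod_j((t-\rho_j^2)/k)^2$. For large $k$, $C^{-k}\le|\Omega|\le C^k$ on $|t|=k$. Divide an entire function $h$ by $\Omega$ as $h=\Pi h+\Omega\cdot Rh$, where $\deg\Pi h<2k$ and
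\[
Rh(t)=\frac1{2\pi i}\oint_{|s|=k}\frac{h(s)\dd s}{\Omega(s)(s-t)},\qquad|t|<k.
\]
On $|t|\le k/2$, both $Rh$ and $\Pi h$ are bounded by $C^k\norm h$. Since $\Pi h$ has degree less than $2k$, also $\norm{\Pi h}\le C^k\norm h$.

Put $\eta=e^{-A^2/8}$. For large $B$ the operator $\Pi T$ has norm at most $\frac12$. So there is a real polynomial $Q$ of degree at most $2k$ with
\[
Q=\Pi T(1+Q)-\eta\Omega,\qquad\norm Q\le C^k\eta\le1.
\]
Take $v=\check Q$. For large $B$, \eqref{eq:Qcheck} gives $|v|\le\frac12$ on $\{\norm x\le A\}$. With $t=\norm\theta^2$,
\[
1-D(\theta)=T(1+Q)(t)-Q(t)=\Omega(t)\big[\eta+RT(1+Q)(t)\big].
\]
For $\theta\in K$ the bracket is at least $\eta-C^ke^{-A^2/4}>0$. Finally, $\Omega\ge0$ on the real line and $\Omega(\rho_j^2)=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:spheres}}

Take $k=\lfloor\log n/(2B)\rfloor$, $G=G_k$, $J=\lfloor n^{1/(20d)}\rfloor$ and $m=J^3$. Let $P$ have density $(1+v)p_G$ on the ball $\{\norm x\le A\}$. By Lemma~\ref{lem:population}, $P$ has total mass $\int D\dd G=1$, and
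\begin{equation}\label{eq:popkkt}
\E_P[p_{G'}/p_G]=\int D\dd G'\le1\qquad\text{for all }G'\in\cP(K).
\end{equation}
For large $n$, the density of $P$ is at least $e^{-Bk}\ge n^{-1/2}$ on the ball.

\emph{Step 1: equal weights.} We use the following theorem of Kane \cite[Theorem~4]{Kan15}. Let $V$ be a nonzero finite-dimensional space of bounded continuous mean-zero functions on a path-connected probability space. Suppose that $\sup w\le\Lambda|\inf w|$ for all $w\in V$. Then for every $n>(\dim V-1)(\Lambda+1)$ there are $n$ points over which every $w\in V$ sums to zero.

Let $V$ consist of the polynomials of degree at most $m$ with $P$-mean zero, restricted to the ball. For $w\in V$ put $g=w-\inf w\ge0$. Markov's inequality on the ball gives $\norm{\nabla g}\le Cm^2\sup g$, so $g\ge\frac12\sup g$ on a set of volume at least $cm^{-2d}$. Hence
\[
\sup g\le Cn^{1/2}m^{2d}\,\E_Pg=Cn^{1/2}m^{2d}\,|\inf w|.
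\]
Since $\dim V\le(m+1)^d$ and $m^{3d}\le n^{9/20}$, Kane's condition holds for large $n$. We obtain $X_1,\dots,X_n$ in the ball whose empirical measure agrees with $P$ on all polynomials of degree at most $m$.

\emph{Step 2: the fitted density.} Let $\hG$ be any NPMLE for these data. For $\norm y\le\pi/(3\gamma_K)$ we have $\Rea r_{\hG}(x+iy)\ge\frac12r_{\hG}(x)$, as in \cite[Lemma~5.6]{HSW26}. So $r_G/r_{\hG}$ is holomorphic and bounded by $e^{CA}$ for such $y$ and $\norm x_\infty\le2A$. Its Chebyshev coefficients on $[-A,A]^d$ are then at most $e^{CA-c|\alpha|/A}$ at the multi-index $\alpha$. Since $A=O(\sqrt{\log n})$, truncating at total degree $m$ leaves an error of at most $e^{-3J^2}$.

By \eqref{eq:kkt}, the empirical mean of $r_G/r_{\hG}$ equals $\int D_{\hG}\dd G\le1$. Thus $\E_P[r_G/r_{\hG}]\le1+2e^{-3J^2}$. Adding \eqref{eq:popkkt} with $G'=\hG$ gives
\[
\E_P\frac{(r_G-r_{\hG})^2}{r_Gr_{\hG}}\le2e^{-3J^2},\qquad\text{and so}\qquad\norm{r_G-r_{\hG}}_{L_2([-1,1]^d)}\le e^{-J^2}.
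\]

\emph{Step 3: the support.} We have $r_G-r_{\hG}=\int e^{\theta\cdot x}\dd\sigma$ with $\sigma=e^{-\norm\theta^2/2}(G-\hG)$. The Taylor remainder after degree $J$ is at most $C^J/J!$ on $[-1,1]^d$. By Step 2, the Taylor polynomial therefore has $L_2$ norm at most $C^J/J!$ there. Expanding it in Legendre polynomials shows that its coefficients obey a bound of the same form. Hence
\[
\Big|\int\theta^\alpha\dd\sigma\Big|\le\frac{\alpha!\,C^J}{J!}\le(2C)^JJ^{-J/2}\qquad\text{for }|\alpha|\le J/2.
\]
Fix $\theta_0\in\supp(G)$ and let $g(\theta)=\big(1-\norm{\theta-\theta_0}^2/(4\gamma_K^2)\big)^{\lfloor J/4\rfloor}$. This polynomial is nonnegative on $K$, and the absolute values of its coefficients sum to at most $C^J$. So $|\int g\dd\sigma|\le e^{-J}$.

The cap of radius $J^{-1/2}$ around $\theta_0$ has $G$-mass at least $cJ^{-(d-1)/2}/k$, which gives $\int ge^{-\norm\theta^2/2}\dd G\ge J^{-d}$. If $\supp(\hG)$ had no point within $J^{-1/3}$ of $\theta_0$, we would have $\int g\dd\hG\le e^{-cJ^{1/3}}$. For large $n$ these three bounds are incompatible. Since $J^{-1/3}\le n^{-1/(70d)}$, the proposition follows. \qed

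\section{Proof of the main theorems}\label{sec:proofs}

Write $L=\sqrt{2\log n}$.

\subsection{Proof of Theorem~\ref{thm:main}}

Suppose that $\hG$ has $N\ge2$ atoms. Let $\Theta$ contain the two extreme atoms once and every other atom twice. Then $|\Theta|=2(N-1)$, and $1-D_{\hG}$ vanishes on $\Theta$ by \eqref{eq:kkt}. Proposition~\ref{prop:upper} gives $h_{N-1}\le M+L$, which is \eqref{eq:upper}.

For \eqref{eq:lower}, constants may depend on $B$. Put $k_*=k_n(M)$. By \eqref{eq:hk}, $k_*\asymp\log n$ and $2\sqrt{k_*}>M+L$. Set
\[
q=k_*-\lceil C_1\log\log n\rceil,\qquad k=q-\lceil C_2\log\log n\rceil .
\]
Choose a grid of $s=O(1)$ points in $K$ that contains $\pm M$ and has spacing at most $L$. Let $G$ give mass $1/(2s)$ to each grid point. Spread the remaining mass over $k-s$ further points whose absolute values sum to at most $1$.

Then $S\le sM+1=O(\sqrt k)$, and $M\le2(1-\delta)\sqrt k$ for some $\delta=\delta(B)>0$. So \eqref{eq:q} holds if $C_2$ is large. By \eqref{eq:hk}, for large $n$,
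\[
A=\sqrt{h_q^2+1}\le h_{k_*}-\frac{k_*-q-O(1)}{\sqrt{k_*}}\le M+L',\qquad L':=L-\frac{cC_1\log\log n}L .
\]
Every point of $[-A,A]$ is within $L'$ of the grid. On this interval, therefore,
\[
np_G\ge\frac n{2s}\varphi(L')\ge c(\log n)^{cC_1},
\]
which exceeds $32q^3$ if $C_1$ is large. By Proposition~\ref{prop:realize}, $G$ is an NPMLE, so $N_n(M)\ge k$.

Finally, inverting \eqref{eq:hk} gives
\[
k_n(M)=\Big(\frac{M+L}2\Big)^2+\mathfrak a\Big(\frac{M+L}2\Big)^{2/3}+O(1),
\]
and \eqref{eq:expansion} follows. \qed

\subsection{Proof of Theorem~\ref{thm:range}}

Let $k=\lfloor\frac12\log n-C\sqrt{\log n}\rfloor$, and pad the list of atoms of $G$ with zeros to length $k$. Since $S\le kM$, condition \eqref{eq:q} holds with $\delta=\frac12$ and $q=k+O_M(\sqrt k)$. If $C$ is large, then $A\le2\sqrt q\le L-M-1$. On $[-A,A]$ we then have $np_G\ge n\varphi(L-1)\ge ce^L$, which exceeds $32q^3$ for large $n$. Apply Proposition~\ref{prop:realize}. \qed

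\subsection{Proof of Theorem~\ref{thm:width}}

If $\hG$ has $k$ atoms, Lemma~\ref{lem:unique} and Proposition~\ref{prop:upper} give $X_{\max}-X_{\min}\ge2h_k$.

Conversely, let $0<\eta<M$. Take $k$ distinct points $\theta_j\in[-\eta,\eta]$, and let $\Theta$ contain each of them twice. The Gauss rule of Lemma~\ref{lem:gauss} satisfies $\xi_k-\xi_1\le2h_k+2\eta$. Its error function has only double zeros, so $E\ge0$.

For $G=\sum_jg_j\delta_{\theta_j}$, consider the linear map $g\mapsto(\lambda_ip_G(\xi_i))_{i\le k}$. It is invertible by Lemma~\ref{lem:zeros}(i), and it preserves the sum of the coordinates by exactness. So some strictly positive probability vector $g$ has a rational image $(n_i/n)_{i\le k}$. The data set with $n_i$ copies of $\xi_i$ has $D_G=1-E\le1$, and hence its NPMLE is $G$. Let $\eta\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:multi}}

Part (a) is proved in Appendix~\ref{app:polygon}. In (b), the bound $C\eps^{-d}$ holds for any subset of $K$, and the other bound follows from Proposition~\ref{prop:doubling} and Lemma~\ref{lem:pack}.

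For (c), take the data set of Proposition~\ref{prop:spheres}. Among the $k$ spheres, choose at least $c\min\{k,1/\eps\}$ whose radii differ by at least $3\eps$. On each of them choose at least $c\eps^{1-d}$ points that are $3\eps$-separated. Move each point to a point of $\supp(\hG)$ at distance at most $n^{-1/(70d)}\le\eps$. The new points are $\eps$-separated, and for large $n$ they lie in $\kappa K$. \qed

\appendix
\section{Proof of auxiliary results}

\subsection{Proof of Lemma~\ref{lem:P0}}\label{app:sonin}

We use Sonin's method. Let $\psi_j=H_j/\sqrt{j!}$ be the orthonormal Hermite polynomials, and take $j=q-1$. The function $y=\psi_j\sqrt\varphi$ solves $y''+Qy=0$ with $Q(x)=j+\frac12-x^2/4$, and $Q\ge\frac14$ on $I$. The even function $F=y^2+(y')^2/Q$ satisfies $F'=-Q'(y')^2/Q^2\ge0$ on $[0,A]$.

We have $\psi_{2l}(0)^2=\binom{2l}l4^{-l}$ and $\psi_j'=\sqrt j\,\psi_{j-1}$. For either parity of $j$, these give $F(0)\ge cq^{-1/2}$. Also $y'=(\sqrt j\,\psi_{j-1}-x\psi_j/2)\sqrt\varphi$. Hence, on $I$,
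\[
cq^{-1/2}\le F\le y^2+4(y')^2\le Cq(\psi_j^2+\psi_{j-1}^2)\varphi .
\]
Take $P_0=C'q^{3/2}(\psi_{q-1}^2+\psi_{q-2}^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:multi}(a)}\label{app:polygon}

Let $X_i=\rho(\cos\frac{2\pi i}n,\sin\frac{2\pi i}n,0,\dots,0)$. For $\theta=(s\cos\alpha,s\sin\alpha,\theta')$,
\[
g_n(\theta):=\frac1n\sum_ie^{\theta\cdot X_i-\norm\theta^2/2}=e^{-(s^2+\norm{\theta'}^2)/2}\Big[I_0(\rho s)+2\sum_{l\ge1}I_{ln}(\rho s)\cos(ln\alpha)\Big],
\]
where $I_m$ is the modified Bessel function. For each $s>0$, the maximum is attained exactly when $\theta'=0$ and $\cos(n\alpha)=1$.

The product formula $I_0(x)=\prod_l(1+x^2/j_{0,l}^2)$ shows that $t\mapsto\log I_0(\rho\sqrt t)-t/2$ has a negative second derivative on $[0,\infty)$. Its derivative at $0$ is $\rho^2/4-1/2$. So for $\rho$ slightly above $\sqrt2$, the function $e^{-s^2/2}I_0(\rho s)$ has a unique, nondegenerate maximizer on $[0,\infty)$, and it lies in $(0,\kappa M)$. The profile of $g_n$ along $\alpha=0$, $\theta'=0$ converges to this function locally in $C^2$, and it is at most $e^{\rho s-s^2/2}$. For large $n$ it therefore has a unique maximizer $s_n\in(0,\kappa M)$.

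Thus $g_n$ has exactly $n$ global maximizers $\theta_i=s_nX_i/\rho$. Let $G$ be uniform on them. By symmetry $D_G$ is a multiple of $g_n$, and $\int D_G\dd G=1$ forces $\max D_G=1$. So $G$ is an NPMLE. Every other NPMLE is supported on the $\theta_i$ and has the same fitted values. The matrix $(e^{\theta_j\cdot X_i})$ is a positive multiple of a Gaussian kernel matrix on distinct points, so it is nonsingular. Hence $G$ is the only NPMLE. \qed

\begin{thebibliography}{HSW26}

\bibitem[Ber37]{Ber37} S.~N. Bernstein. Sur les formules de quadrature de Cotes et Tchebycheff. \emph{C. R. Acad. Sci. URSS}, 14, 1937.

\bibitem[BRV13]{BRV13} A.~Bondarenko, D.~Radchenko and M.~Viazovska. Optimal asymptotic bounds for spherical designs. \emph{Ann. of Math.}, 178, 2013.

\bibitem[Dem12]{Dem12} J.-P. Demailly. \emph{Complex Analytic and Differential Geometry}. Online book, 2012.

\bibitem[DF88]{DF88} H.~Donnelly and C.~Fefferman. Nodal sets of eigenfunctions on Riemannian manifolds. \emph{Invent. Math.}, 93, 1988.

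\bibitem[DLMF]{DLMF} \emph{NIST Digital Library of Mathematical Functions}.

\bibitem[H\"or90]{Hor90} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 2nd edition, 1990.

\bibitem[HSW26]{HSW26} Y.~Han, Y.~Shen and Y.~Wu. Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566, 2026.

\bibitem[Jia26]{Jia26} H.~Jiang. Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures. arXiv:2610.01088, 2026.

\bibitem[Kan15]{Kan15} D.~M. Kane. Small designs for path-connected spaces and path-connected homogeneous spaces. \emph{Trans. Amer. Math. Soc.}, 367, 2015. Numbering as in arXiv:1112.4900.

\bibitem[KK20]{KK20} N.~Kashyap and M.~Krishnapur. How many modes can a mixture of Gaussians with uniformly bounded means have? arXiv:2005.01580, 2020.

\bibitem[KS66]{KS66} S.~Karlin and W.~J. Studden. \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.

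\bibitem[KW56]{KW56} J.~Kiefer and J.~Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.}, 27, 1956.

\bibitem[Lin83]{Lin83} B.~G. Lindsay. The geometry of mixture likelihoods: a general theory; Part II: the exponential family. \emph{Ann. Statist.}, 11, 1983.

\bibitem[PS25]{PS25} Y.~Polyanskiy and M.~Sellke. Nonparametric MLE for Gaussian location mixtures: certified computation and generic behavior. arXiv:2503.20193, 2025.

\bibitem[PSz76]{PSz76} G.~P\'olya and G.~Szeg\H o. \emph{Problems and Theorems in Analysis II}. Springer, 1976.

\bibitem[PW20]{PW20} Y.~Polyanskiy and Y.~Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.

\bibitem[SGS25]{SGS25} J.~A. Soloff, A.~Guntuboyina and B.~Sen. Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. \emph{J. R. Stat. Soc. Ser. B}, 87, 2025.

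\bibitem[Sze75]{Sze75} G.~Szeg\H o. \emph{Orthogonal Polynomials}. American Mathematical Society, 4th edition, 1975.

\bibitem[WY20]{WY20} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48, 2020.

\bibitem[ZV26]{ZV26} Y.~Zhang and S.~Volgushev. Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087, 2026.

\end{thebibliography}
\end{document}
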